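# A Law of Large Numbers Suffices for Adaptive Data Analysis on Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst who reuses a dataset chooses each question after seeing earlier answers. With $T$ independent observations, about $T^2$ such statistical queries can be answered accurately. For correlated observations, published guarantees either stop at about $T$ queries or require near-independence in total variation. We remove this barrier for Markov chains, assuming only that the sample mean answers one *fixed* query. For every family of stationary Markov chains with a uniform law of large numbers, however slow, an efficient mechanism answers $T^{2-o(1)}$ adaptive queries from one trajectory. We need no spectral gap, mixing rate, reversibility or bound on the state space, and the exponent 2 is optimal. The mechanism discards blocks of time that persistently disagree with the rest of the trajectory. We also show that Gaussian noise addition alone fails after $O(T)$ queries under the assumption of our main theorem.

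## 1 Introduction

Many datasets are a single run of a stateful system. One run of a sampler is used to tune and check a long sequence of models. One log from a queue or a marketplace is used to evaluate many hypotheses, each prompted by the last. Reusing the data in this way can lead to overfitting, even if every question would have been answered well had it been fixed in advance.

Dependence makes the risk more severe. Consider a random walk on an enormous expander of constant degree. Every fixed average converges quickly. Yet an analyst who learns one visited vertex can ask for the mass of the ball of radius $T$ around it. This ball contains the entire sample and almost none of the population.

The quadratic guarantee for independent data has therefore been hard to extend. Bassily and Freund (2016) answer about $T$ queries on correlated data when each query is sharply concentrated. Kontorovich et al. (2022) reach about $T^2$ when each observation is nearly independent of all the others. Rapoport et al. (2025) prove that noise addition cannot pass the linear barrier under concentration alone. They leave open which structural assumptions or new algorithms can.

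**Our contributions.** We settle this question for Markov chains. Section 2 states our only assumption beyond stationarity: for some $\tau$, the average of any fixed bounded function over $\tau$ steps has small constant expected error.

In Section 3, we give a mechanism that answers $k$ adaptive queries from roughly $\tau k^{(1+\kappa)/2}$ steps, for any fixed $\kappa>0$. The assumption permits long stretches in which the chain remembers everything. The mechanism limits what these stretches reveal without knowing where they are.

Section 4 applies the theorem to families of chains. Any uniform law of large numbers gives $T^{2-o(1)}$ queries, and any polynomial rate gives $T^2/\mathrm{polylog}(T)$. Section 5 shows that the usual Gaussian mechanism is limited to $O(T)$ queries under the assumption of the theorem.

### 1.1 Related work

**Adaptive data analysis.** Dwork et al. (2015) introduced the problem and connected it to differential privacy. Bassily et al. (2016) obtained the nearly quadratic guarantee for independent data. Hardt and Ullman (2014) and Steinke and Ullman (2015) proved lower bounds, the latter showing that the quadratic rate is optimal on large domains.

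**Correlated observations.** The closest works are those of Bassily and Freund (2016), Kontorovich et al. (2022) and Rapoport et al. (2025); see also the summary in Cohen et al. (2026). If a chain mixes in total variation, blocking (Yu, 1994) reduces the problem to the independent case. The expander walk above shows that the total variation mixing time can exceed $T$ while $\tau$ is constant. Appendix B gives detailed comparisons and credits the techniques that we use.

## 2 Modeling Adaptive Queries to a Markov Chain

A mechanism holds one trajectory of an unknown chain. An analyst, who may know the law of the chain but does not see the trajectory, asks for stationary expectations one at a time.

### 2.1 Setting

**Notation.** We write $\pi(f)=\int f\,d\pi$ and $[n]=\{1,\dots,n\}$. Logarithms are natural. Inner products and operator norms are those of $L^2(\pi)$ unless marked otherwise.

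**Model.** Let $X_1,\dots,X_T$ be a stationary Markov chain on a standard Borel space $\mathcal X$, with marginal law $\pi$. In round $j\in[k]$, the analyst chooses a query $q_j:\mathcal X\to[0,1]$, measurably in the earlier answers. The mechanism returns a number $a_j$.

**Assumption 2.1** ($(\tau,\eta)$-averaging). For every measurable $f:\mathcal X\to[0,1]$,
$$
\mathbb E\Big|\frac1\tau\sum_{t=1}^\tau f(X_t)-\pi(f)\Big|\le\eta .
$$

The function $f$ is fixed before the data are drawn, so this is not a uniform convergence assumption. It concerns a single time scale and gives no rate beyond that scale.

**Objective.** The error of a mechanism is
$$
\mathrm{Err}=\sup_{\text{analysts}}\ \mathbb E\max_{j\le k}|a_j-\pi(q_j)|.
$$

**Examples of averaging chains.** If the chain has strong mixing coefficients $\alpha(t)$, a variance calculation gives Assumption 2.1 with
$$
\eta^2=\frac1{4\tau}+\frac2\tau\sum_{t=1}^{\tau-1}\alpha(t).
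$$
Any decay of $\alpha(t)$ to zero therefore suffices. Periodic chains, which do not mix, can also satisfy the assumption. The state may be partly hidden, because our mechanism uses the data only to evaluate queries. In that case the assumption must hold for the full state.

## 3 Block Filtering for Markov Chains

The mechanism has two stages. It first selects $n$ observations in a nested pattern, with longer gaps between larger blocks. It then answers queries by noisy averages, while deactivating blocks whose sums stray from the overall average.

The selection is defined as follows.

- A *hop* advances the chain by an independent, uniformly random number of steps in $[\tau]$.
- A *level-$h$ gap* consists of an independent geometric number of hops. This number equals $i\ge0$ with probability $g_h^{-1}(1-g_h^{-1})^i$.
- A *block of height $0$* records the current state.
- A *block of height $h\ge1$* is the sequence gap, block, gap, block, gap. Its three gaps have level $h$ and its two blocks have height $h-1$.

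The parameters depend on the target error $\varepsilon$, a slack $\kappa$, and absolute constants $c$ and $C_1$. Let $\delta=c\varepsilon$ and $\sigma=\delta/\sqrt{\log 2k}$. Let $n=2^D$ be the least power of two that is at least $\sqrt k/(\delta\kappa\sigma)$. Set
$$
\ell=\log\frac{2nk}{\delta},\qquad K=(n\sigma)^2,\qquad K_h=2^{(1+\kappa)h}K,\qquad g_h=\frac{C_1\,2^{(1+\kappa)h}\ell^3}{\delta\kappa}.
$$
We call the dyadic intervals of $[n]$ *nodes*. A node of height $h$ contains $2^h$ *leaves*.

> **Algorithm 1: Block filtering**
>
> 1. Run a block of height $D$ along the trajectory, recording $x_1,\dots,x_n$. If the trajectory ends first, answer $0$ to every query.
> 2. Declare all leaves active.
> 3. On each query $q_j$:
>    - If fewer than $7n/8$ leaves are active, *halt* and answer $0$ from now on.
>    - Round the values $q_j(x_t)$ to multiples of $1/n$. For each node $J$, let $w_J$ be its number of active leaves and $S_J$ the sum of their values.
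>    - Put $\bar q=S_{[n]}/w_{[n]}$ and $\xi_J=S_J-w_J\bar q$.
>    - Answer $\bar q+\sigma Z_j$, clipped to $[0,1]$, where $Z_j$ is an independent standard normal.
>    - Independently, each node $J$ of height $h$ *fires* with probability $1-\exp(-\xi_J^2/K_h)$. Deactivate all leaves of every node that fires.

Each round takes $O(n)$ arithmetic operations and query evaluations.

**Theorem 3.1.** *There are absolute constants $c,C_1,C>0$ with the following property. Let $k\ge1$, $\varepsilon\in(0,1]$ and $\kappa\in(0,1/2]$. Suppose that Assumption 2.1 holds with $\eta\le c\varepsilon\kappa^2$, and that*
$$
T\ \ge\ C\,\tau\,k^{(1+\kappa)/2}\,\frac{\log^4\!\big(2k/(\varepsilon\kappa)\big)}{\varepsilon^5\kappa^4}.
$$
*Then Algorithm 1 has $\mathrm{Err}\le\varepsilon$.*

The required tolerance $\eta$ does not shrink with $k$ or $T$. We therefore cannot take a union bound over the places where the chain fails to forget its past. Such places may fill a constant fraction of the trajectory, and they may occur at every length scale.

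The proof, in Appendix C, has three steps.

1. We identify a set of *good* hops. A gap containing many good hops makes its two endpoints almost uncorrelated. The probabilities of first failing at each scale have a small *sum*.
2. We show that the answers cannot distinguish such a gap from exact independence. This uses the firing rule, which limits what any block reveals, whatever that block contains. We may then treat the data as independent, apart from randomly placed blocks with arbitrary contents.
3. We show that few leaves are deactivated on such data. The analyst can overfit the sample slightly, but a symmetry argument shows that it overfits different blocks almost equally.

**Applying the theorem.** It suffices to bound the expected error of a single nonadaptive average at one length $\tau$. The next section does this for families of chains.

## 4 Query Capacity under Slow Averaging

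### 4.1 Model and capacity

For a family $\mathcal F$ of stationary Markov chains, define
$$
r_{\mathcal F}(N)=\sup_{\mathcal F}\ \sup_{f:\mathcal X\to[0,1]}\ \mathbb E\Big|\frac1N\sum_{t=1}^Nf(X_t)-\pi(f)\Big|.
$$
Let $k_{\mathcal F}(T,\varepsilon)$ be the supremum of those $k$ for which one mechanism has $\mathrm{Err}\le\varepsilon$ on every chain in $\mathcal F$.

### 4.2 Upper and lower bounds

If $\inf_N r_{\mathcal F}(N)>0$, then at every trajectory length the sample mean has nonvanishing worst-case error on one fixed query. In every other case, nearly quadratically many adaptive queries can be answered.

**Theorem 4.1.** *Fix $\varepsilon\in(0,1]$.*

*(a) If $\inf_N r_{\mathcal F}(N)=0$, then $k_{\mathcal F}(T,\varepsilon)\ge T^{2-o(1)}$.*

*(b) If $r_{\mathcal F}(N)=O(N^{-b})$ for some $b>0$, then $O(\sqrt k\,\log^{8+2/b}(2k))$ steps suffice for $k$ queries.*

The exponent 2 and the linear dependence on $\tau$ cannot be improved in general. This follows from the known lower bound for independent data.

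**Proposition 4.2.** *There is an absolute $\varepsilon_1>0$ with the following property. For each $L\ge1$, some family $\mathcal F$ has $r_{\mathcal F}(N)\le\sqrt{L/N}$ and $k_{\mathcal F}(T,\varepsilon_1)=O((1+T/L)^2)$.*

## 5 Noise Addition without Filtering

The standard Gaussian mechanism answers $T^{-1}\sum_tq_j(X_t)+\sigma Z_j$. It is nearly optimal for independent data. Under Assumption 2.1 it meets the linear barrier.

**Proposition 5.1.** *Let $0<\eta\le1/4$ and $T\ge1/\eta$. There is a finite $(\lceil\eta^{-2}\rceil,3\eta)$-averaging chain on which the standard Gaussian mechanism, for every $\sigma\ge0$, has $\mathrm{Err}\ge1/5$ with $k=O(T/\eta^2)$ queries.*

The chain is an expander walk that occasionally pauses. The analyst identifies the vertex at which it paused, and this exposes the rest of the trajectory.

## 6 Discussion

For Markov chains, a uniform law of large numbers already gives the exponent that independent data allow. The speed of convergence costs at most a factor $T^{o(1)}$.

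Our result has several limits. The mechanism needs a valid value of $\tau$, and we have not optimized the dependence on $\varepsilon$. We bound the expected maximum error; an arbitrarily small failure probability would need a smaller $\eta$, since the assumption allows the chain to be trapped with probability of order $\eta$. We also do not know whether the factor $T^{o(1)}$ in Theorem 4.1(a) can be made polylogarithmic for every family.

## A Background

**Affinity.** The affinity of two densities is $\mathrm{Aff}(p,p')=\int\sqrt{pp'}$. It multiplies over independent components and cannot decrease under processing. Total variation distance is at most $(1-\mathrm{Aff}^2)^{1/2}$. If two $k$-round processes have conditional affinity at least $x$ after every common history, their joint affinity is at least $x^k$.

**Grothendieck's factorization theorem** (see Pisier, 2012, Section 2). Let $\mathcal B$ be a bilinear form on real $L^\infty(\pi)$ with $|\mathcal B(f,f')|\le b\|f\|_\infty\|f'\|_\infty$. There are finitely additive probabilities $\omega,\omega'$, vanishing on $\pi$-null sets, such that
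$$
|\mathcal B(f,f')|\le2b\,\omega(f^2)^{1/2}\,\omega'(f'^2)^{1/2}.
$$

**Exterior squares.** For an operator $H$ on $L^2(\pi)$, let $\wedge^2H$ be the restriction of $H\otimes H$ to antisymmetric tensors. This construction is multiplicative, has norm at most $\|H\|^2$, and vanishes when $H$ has rank one. Testing against the tensors $(f\otimes1-1\otimes f)/\sqrt2$ gives
$$
\big|\langle f,Hf'\rangle\langle1,H1\rangle-\langle f,H1\rangle\langle1,Hf'\rangle\big|\le\|{\wedge^2}H\|\,\|f\|\,\|f'\|. \tag{A.1}
$$

**Maximal correlation.** The maximal correlation of two random variables is the supremum of the correlations between square-integrable functions of them. It is submultiplicative along a Markov chain.

**Return times** (Kac, 1947). Condition a stationary process on an event of probability $p>0$ occurring at time zero. The successive excursions between occurrences are finite and form a stationary sequence. The expected return time is at most $1/p$.

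**The lower bound for independent data** (Steinke and Ullman, 2015). There are absolute constants $\varepsilon_0,C>0$ such that no mechanism given $N$ independent samples has $\mathrm{Err}\le\varepsilon_0$ on $CN^2$ queries for all distributions on finite sets.

## B Additional Related Work

*Comparison to Bassily and Freund (2016) and Rapoport et al. (2025).* These works allow any joint law and assume concentration only of the queries that are asked. Even with the concentration of independent data, their noise addition mechanisms answer $\tilde O(T)$ queries. We assume the Markov property and averaging of every bounded function, but need no tail bound. We do not resolve their question for arbitrary joint laws. Proposition 5.1 adapts the correlation attack on repeated records used by Rapoport et al.

*Comparison to Kontorovich et al. (2022).* Their quadratic guarantee has an additive error proportional to the *Gibbs dependence*. This is a total variation distance between the marginal law of an observation and its law given all the others. For a walk on a sufficiently large expander, it is close to one for every subsample of at least two observations.

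*Connections to earlier techniques.*

- Nested blocks with growing gaps appear in Merlevède et al. (2009).
- Recursively replacing weakly correlated halves by independent halves is the method of Impagliazzo et al. (1994).
- Representing a low-information interaction through product functions is related to Braverman and Weinstein (2012).
- Le et al. (2017) use Grothendieck factorization to discard a few rows and columns of a matrix.
- Our good hops are an approximate counterpart of the regeneration times of Athreya and Ney (1978) and Nummelin (1978).
- Discarding influential observations is familiar from robust estimation (Diakonikolas et al., 2016) and privacy filters (Feldman and Zrnic, 2021).
- The last step of Lemma C.3 is the stability and monitor argument of Bassily et al. (2016).

## C Further details and proofs for Section 3

We first deduce the theorem from two lemmas. One replaces the chain by a simpler data law, and the other proves accuracy under that law.

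Throughout, $O(\cdot)$ hides absolute constants that do not depend on $c$, and $c$ is sufficiently small. We may take $\eta=\delta\kappa^2$ and assume that the analyst is deterministic. The *filter* means steps 2 and 3 of Algorithm 1, run on an array $x\in\mathcal X^n$. After halting, we set every $\xi_J$ to zero. The parameters satisfy
$$
K\ge k/(\delta\kappa)^2,\qquad K\ge n,\qquad 1-2^{-\kappa}\ge\kappa/2 .
$$
The expected number of hops in a block of height $h$ is at most
$$
3\sum_{i=1}^h2^{h-i}g_i\le 6g_h/\kappa. \tag{C.1}
$$

**Definition C.1** (Contaminated law). Take a law $\mu_0$ on $\mathcal X$, numbers $\beta_h\in[0,1]$, and arbitrary laws $\nu_h$ on $\mathcal X^{2^h}$. Define
$$
\tilde\mu_0=\mu_0,\qquad \tilde\mu_h=(1-\beta_h)\,\tilde\mu_{h-1}\otimes\tilde\mu_{h-1}+\beta_h\nu_h .
$$
We call $\tilde\mu_D$ *mildly contaminated* if $\|\mu_0-\pi\|_{\rm TV}=O(\delta)$ and $\sum_{h=1}^D\beta_h=O(\delta\kappa)$.

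**Lemma C.2** (Comparison). *Run step 1 on an infinite trajectory. There is a mildly contaminated law such that, for every analyst, the filter's answers on the recorded array are within $O(\delta)$ in total variation of its answers on an array from that law.*

**Lemma C.3** (Accuracy). *Under a mildly contaminated law, the filter has $\mathbb E\max_j|a_j-\pi(q_j)|=O(\delta)$.*

*Proof of Theorem 3.1.* By (C.1) and Markov's inequality, step 1 finishes with probability at least $1-\delta$ if $T\ge1+6\tau g_D/(\kappa\delta)$. Since $n\le2\sqrt{k\log2k}/(\delta^2\kappa)$ and $\kappa\le1/2$, the assumed bound on $T$ implies this. The maximum error is a $[0,1]$-valued function of the answers. Lemmas C.2 and C.3 therefore give $\mathrm{Err}=O(\delta)$, which is at most $\varepsilon$ for small $c$. ∎

### C.1 Properties of the filter

The next lemma holds for every array. For a node $J$ of height $h$, let $\Lambda_J=\sum_j\xi_{J,j}^2/K_h$. The *record* of a round consists of the unclipped answer and one symbol for each node. This symbol is $0$ if the node does not fire and is the sign of $\xi_J$ if it does.

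**Lemma C.4.**

*(a) We have $\mathbb P(J\text{ fires})\le\mathbb E\Lambda_J\le2$ and $\mathbb P(\Lambda_J>\ell+1)\le e^{-\ell}$. These bounds remain true if $\bar q$ is replaced by any value in $[0,1]$ chosen before that round's firings.*

*(b) Fix an active set of size at least $7n/8$. Regard the density of one record as a function of the active query values, now allowed to be any real numbers. This function is log-concave. Changing one value by $\Delta$ gives affinity at least $\exp(-6\Delta^2/K)$.*

*(c) Changing one entry of the array changes the law of all the answers by $O(\delta)$ in total variation.*

*Proof.* (a) The first inequality follows from $1-e^{-x}\le x$. Each term of $\Lambda_J$ is at most $4^h/K_h\le1$. Equivalently to the stated rule, $J$ fires when its running sum first exceeds an independent unit exponential variable $E$. All later terms vanish, so $\Lambda_J\le E+1$.

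(b) Put $t=\xi_J/\sqrt{K_h}$, a linear function of the values. The three symbols have probabilities
$$
e^{-t^2},\qquad 1-e^{-\max(t,0)^2},\qquad 1-e^{-\max(-t,0)^2}.
$$
These are log-concave in $t$, since the Rayleigh distribution function is log-concave. The Gaussian density is log-concave in its mean.

The symbol laws at $t$ and $t'$ have affinity at least $e^{-(t-t')^2/2}$. For equal signs, they are images of Poisson laws with means $t^2$ and $t'^2$, which have exactly this affinity. For opposite signs, the affinity is $e^{-(t^2+t'^2)/2}$.

Changing one value by $\Delta$ moves $\bar q$ by at most $2|\Delta|/n$. At height $h$, it moves one $\xi_J$ by at most $|\Delta|$ and each of the others by at most $2^{h+1}|\Delta|/n$. Hence the negative log-affinity is at most
$$
\frac{\Delta^2}{2K}+\sum_{h=0}^D\frac{\Delta^2}{2K_h}\Big(1+\frac{4\cdot2^h}{n}\Big)\le\frac{6\Delta^2}K .
$$

(c) Past records determine the query and the active set. By (b), the full records have affinity at least $e^{-6k/K}$. Their total variation distance is at most $\sqrt{12k/K}=O(\delta)$. ∎

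### C.2 Accuracy under a contaminated law

We first compare two blocks in an auxiliary game. The adversary in this game sees their combined sum exactly, but never sees the two sums separately.

In the *pair game at height $h$*, two trees $J,J'$ have independent contents with law $\tilde\mu_h$. They face a randomized environment that initially has no information about those contents. In each of $k$ rounds, the environment picks a query, sees $S_J+S_{J'}$ and $w_J+w_{J'}$, and picks a reference value in $[0,1]$. The nodes of both trees then fire as in Algorithm 1, using this reference in place of $\bar q$. Define
$$
d(J,J')=2^{-h}(w_{J'}S_J-w_JS_{J'})=2^{-h}(w_{J'}\xi_J-w_J\xi_{J'}).
$$
Let $v_h$ be the supremum over environments of $\mathbb E\sum_jd_j(J,J')^2$.

**Lemma C.5** (Blocks overfit equally). *We have $v_0\le k$ and $v_h\le2v_{h-1}+16\beta_hK_h$. Under mild contamination, $\sum_{h=0}^Dv_h/K_h=O(\delta)$.*

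*Proof.* At height zero, $|d|\le1$. For $h\ge1$, at least one tree is drawn from $\nu_h$ with probability at most $2\beta_h$. Since $|d|\le|\xi_J|+|\xi_{J'}|$, Lemma C.4(a) bounds the conditional expected sum in this case by $8K_h$.

Otherwise the four children have independent contents with law $\tilde\mu_{h-1}$. Disable the firing of $J$ and $J'$ themselves. This changes nothing until one of them would have fired, after which the original $d$ is zero. The sum can therefore only increase. In the modified game, the four children's histories are exchangeable.

Number the children $1,\dots,4$, and write $d_{ab}$ for their pair statistics in a given round. Put $r_a=\sum_bd_{ab}$. Antisymmetry gives $\sum_ar_a=0$ and $d(J,J')=(r_1+r_2)/2$. It also gives
$$
\sum_{b=2}^4(r_1+r_b)^2=\sum_ar_a^2\le4\sum_{a<b}d_{ab}^2 .
$$
For the inequality, apply Cauchy–Schwarz to $\sum_ar_a^2=\sum_{a<b}d_{ab}(r_a-r_b)$, using $\sum_{a<b}(r_a-r_b)^2=4\sum_ar_a^2$. Exchangeability now yields
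$$
\mathbb E\sum_jd_j(J,J')^2\le\frac13\sum_{a<b}\mathbb E\sum_jd_{ab,j}^2\le2v_{h-1}.
$$
The last step holds because the other two children can be absorbed into the environment of any pair.

Dividing the recursion by $K_h$ gives $v_h/K_h\le2^{-\kappa}v_{h-1}/K_{h-1}+16\beta_h$. Summing,
$$
\sum_hv_h/K_h\le\frac2\kappa\Big(\frac kK+16\sum_h\beta_h\Big)=O(\delta).\qquad∎
$$

We next compare each block with the overall average, which controls how often it fires.

**Lemma C.6** (Few deactivations). *Under mild contamination, the final fraction $\zeta$ of inactive leaves satisfies $\mathbb E\zeta=O(\delta)$.*

*Proof.* Generate the array by independently *marking* each node of height $h\ge1$ with probability $\beta_h$. Call a node *free* if no strict ancestor is marked. Fill each free marked node from $\nu_h$ and each free leaf from $\mu_0$, independently. Let $\mathcal M$ be the set of free marked nodes. Let $\mathcal G$ be the event that they cover at most $n/4$ leaves, so that $\mathbb P(\mathcal G^c)\le4\sum_h\beta_h$.

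Condition on two distinct nodes $J,J'$ of height $h$ being free, and disable the firing of all their strict ancestors. As before, this can only increase the sum of $d_j(J,J')^2$ over rounds before halting. The rest of the filter, together with the analyst, is then an environment for the pair game. The expected sum is therefore at most $v_h$.

The free nodes of height $h$ and the set $\mathcal M_{>h}$ of higher nodes in $\mathcal M$ partition $[n]$. The values of $\xi$ sum to zero over this partition. Thus, for a free node $J$ of height $h$,
$$
\Big(\sum_{J'}w_{J'}\Big)\xi_J=2^h\sum_{J'}d(J,J')-w_J\sum_{I\in\mathcal M_{>h}}\xi_I,
$$
where $J'$ ranges over free nodes of height $h$. On $\mathcal G$ and before halting, $\sum_{J'}w_{J'}\ge n/2$. Cauchy–Schwarz gives
$$
\xi_J^2\le\frac{8\cdot2^h}{n}\sum_{J'}d(J,J')^2+\frac{8\cdot4^h}{n}\sum_{I\in\mathcal M_{>h}}\frac{\xi_I^2}{|I|}.
$$
Sum over rounds and apply Lemma C.4(a) conditionally on the marks. The expected number of nodes of height $i$ in $\mathcal M$ is at most $\beta_in/2^i$. Hence
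$$
\mathbb P(\mathcal G,\ J\text{ is free and fires})\le\frac{8v_h}{K_h}+16\sum_{i>h}\beta_i\,2^{-(1-\kappa)(i-h)} .
$$
Summing over the nodes that contain a given leaf gives $O(\delta)$, by Lemma C.5 and $\kappa\le1/2$. The probability that this leaf is not free, or that $\mathcal G$ fails, is also $O(\delta)$. ∎

*Proof of Lemma C.3.* Halting implies $8\zeta>1$. In every round, therefore,
$$
\Big|a_j-\frac1n\sum_tq_j(x_t)\Big|\le8\zeta+\frac1n+\sigma|Z_j| .
$$
The maximum of the right side has expectation $O(\delta)$.

Choose the round with the largest error. Let $q^*$ be its query if the answer is too high, and one minus its query otherwise. Then $q^*$ is a function of the answers, and the expected maximum error is at most
$$
\frac1n\sum_t\mathbb E\big[q^*(x_t)-\pi(q^*)\big]+O(\delta).
$$
Each leaf $t$ is free with probability $1-O(\delta)$. Given this, $x_t$ has law $\mu_0$ and is independent of the other entries. Replace it in the filter's input by an independent copy. By Lemma C.4(c), this changes the corresponding expectation by $O(\delta)$. The resulting query is independent of $x_t$, so the new expectation is at most $\|\mu_0-\pi\|_{\rm TV}=O(\delta)$. ∎

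### C.3 The filter cannot detect weak correlation

The next lemma concerns the two halves of one node. Their joint law may be far from a product in total variation. We show that the filter cannot detect this if the law is close to a product when tested against product functions.

**Lemma C.7** (Cutting a node). *Let $U$ be a node of height $h\ge1$ with children $L,R$. Fix the analyst and the entries outside $U$. Let $F(x_L,x_R)$ be the expectation of a $[0,1]$-valued function of the answers. Let $\varsigma$ be a probability law, and let $\mathcal E$ be a signed measure of total mass $|\mathcal E|\le3$ such that*
$$
\Big|\int f(x_L)f'(x_R)\,d\mathcal E\Big|\le\lambda\|f\|_{L^2(\varsigma)}\|f'\|_{L^2(\varsigma)} \tag{C.2}
$$
*for all bounded $f,f'$. Then, for an absolute constant $C_0$,*
$$
\Big|\int F\,d\mathcal E\Big|\le12e^{-\ell}+\lambda\exp\big(C_0\ell^22^{(1+\kappa)h}\big).
$$

*Proof.* Inequality (C.2) extends to complex functions by complexifying the associated operator. Call a node *inner* if it is a proper subset of $U$. Let $o_j$ be the record of round $j$ with the inner symbols removed. Given the past, its density $p_j(o_j\mid S_U)$ depends on $x_U$ only through $S_U$. Lemma C.4(b) applies to this density as a function of the real number $S_U$. Rounds after halting have a trivial record.

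**Step 1: each half forms a proxy for $S_U$.** We write
$$
S_U=\theta s^L+(1-\theta)s^R,\qquad \theta\in[\tfrac14,\tfrac34],\qquad |s^L-s^R|\le4(|\xi_L|+|\xi_R|).
$$
Here $\theta$ is determined by the past, $s^L$ by the past and $S_L$, and $s^R$ by the past and $S_R$.

If $U$ is the root, take $\theta=w_L/w_U$, $s^L=S_L/\theta$ and $s^R=S_R/(1-\theta)$. Both children have at least $3n/8$ active leaves, and $s^L-s^R=\xi_L/\theta-\xi_R/(1-\theta)$.

Otherwise, let $u$ be the mean query value over the $w_{\rm out}\ge3n/8$ active leaves outside $U$. Take $\theta=1/2$ and $s^L=w_Uu+2(S_L-w_Lu)$, and define $s^R$ likewise. Since $\bar q-u=\xi_U/w_{\rm out}$,
$$
s^L-s^R=2\big(\xi_L-\xi_R+(w_L-w_R)\xi_U/w_{\rm out}\big).
$$
The required bound follows from $|w_L-w_R|\le n/4$.

**Step 2: almost every round factors.** By log-concavity,
$$
\tilde p_j(o_j):=p_j(o_j\mid s^L)^\theta\,p_j(o_j\mid s^R)^{1-\theta}\le p_j(o_j\mid S_U).
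$$
For the analysis, call the round *ordinary* with probability $\tilde p_j/p_j$, and *exceptional* otherwise. Cauchy–Schwarz and Hölder's inequality show that $\int\tilde p_j$ is at least the squared affinity between $p_j(\cdot\mid s^L)$ and $p_j(\cdot\mid s^R)$. The conditional probability $e_j$ of an exceptional round thus satisfies
$$
e_j\le12(s^L-s^R)^2/K\le384(\xi_L^2+\xi_R^2)/K .
$$
By Lemma C.4(a), $\sum_je_j=O(\ell2^{(1+\kappa)h})$ except with probability $2e^{-\ell}$. The process $\exp(\#\{\text{exceptional rounds}\}-2\sum e_j)$ is a supermartingale. Hence, for every array, there are at most $N=\Theta(\ell2^{(1+\kappa)h})$ exceptional rounds, except with probability $3e^{-\ell}$.

**Step 3: fix the discrete information.** A *pattern* lists the firing time, if any, of each inner node. It also lists at most $N$ exceptional rounds and the values of $(S_L,S_R)$ in those rounds. Because query values are rounded, the number of patterns is
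$$
Q\le(k+1)^{2^{h+1}}\big(1+k(n^2+1)^2\big)^N=e^{O(N\ell)}.
$$
A pattern and the sequence $o=(o_j)$ determine every query and active set. They also determine the subprobability density $p_j-\tilde p_j$ in each exceptional round. Define
$$
f_o(x_L)=\prod_{j\text{ ordinary}}\sqrt{p_j(o_j\mid s^L_j)}\prod_{j\text{ exceptional}}\sqrt{(p_j-\tilde p_j)(o_j)}\ \mathbf 1\{S_{L,j}\text{ matches the pattern}\},
$$
$$
b_o(x_L)=\sum_{j\text{ ordinary}}(\theta_j-\tfrac12)\log p_j(o_j\mid s^L_j).
$$
Set $b_o=0$ where $f_o=0$. Define $f'_o$ and $b'_o$ in the same way from $x_R$. The joint density of $o$ and the pattern is
$$
f_o(x_L)\,f'_o(x_R)\,e^{b_o(x_L)-b'_o(x_R)}\,\mathcal I_o(x_L,x_R), \tag{C.3}
$$
where $\mathcal I_o\le1$ is the product of the inner firing and non-firing probabilities. Integrating the rounds from last to first gives
$$
\int f_o(x_L)^2\,do\le1,\qquad\int f'_o(x_R)^2\,do\le1 . \tag{C.4}
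$$

**Step 4: truncate the exponential factor.** Multiplying (C.3) by $e^{b_o-b'_o}$ changes the two exponents in an ordinary round to $2\theta_j-1/2$ and $3/2-2\theta_j$. These are nonnegative and sum to one. By Hölder's inequality in each round, the resulting integral over $o$ is at most one.

Put $b^*=\lceil\ell+\log Q\rceil$. By Markov's inequality, the outcomes with $\lfloor b_o\rfloor-\lfloor b'_o\rfloor>b^*$ have total probability at most $e^{-\ell}$ over all patterns. Discard these, along with the outcomes having more than $N$ exceptional rounds. This changes $F$ pointwise by at most $4e^{-\ell}$, and changes $\int F\,d\mathcal E$ by at most $12e^{-\ell}$.

**Step 5: apply (C.2).** Fix $o$ and a pattern. Each inner node contributes to $\mathcal I_o$ either a term $\exp(-\sum_j\xi_{J,j}^2/K_i)$, where $i$ is its height, or a difference of two such terms. Each $\xi_{J,j}$ is a function of $x_L$ plus a function of $x_R$. The identity $e^{-t^2}=\mathbb Ee^{\mathrm i\sqrt2Zt}$ therefore writes $\mathcal I_o$ as a signed mixture of products of functions of modulus one. The mixture has total mass at most $2^{2^{h+1}}$.

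For each product, split the integral according to $\lfloor b'_o\rfloor=i$ and $\lfloor b_o\rfloor=i+r$, where $i\in\mathbb Z$ and $r\le b^*$. On such a piece, $e^{b_o-i}\le e^{r+1}$ and $e^{i-b'_o}\le1$. Apply (C.2) to each piece, sum over $i$ by Cauchy–Schwarz, and then sum over $r$. The truncated version of (C.3) has $\mathcal E$-integral at most
$$
\lambda\,2^{2^{h+1}}e^{b^*+2}\,\|f_o\|_{L^2(\varsigma)}\|f'_o\|_{L^2(\varsigma)}
$$
in absolute value. By (C.4) and Cauchy–Schwarz, the product of norms integrates over $o$ to at most one. Summing over patterns gives $\lambda e^{O(N\ell)}$, as claimed. ∎

### C.4 From averaging to a contaminated law

Let $(Y_t)_{t\in\mathbb Z}$ be the stationary chain observed at hops, with transition operator $P$. Let $\Pi f=\pi(f)$. Assumption 2.1 and Jensen's inequality give
$$
|\langle f,(P-\Pi)f'\rangle|\le2\eta\|f\|_\infty\|f'\|_\infty .
$$
We first turn this into an $L^2$ bound on most of the transitions.

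**Lemma C.8** (Good hops). *There are sets $A,A'$ such that $G=\mathbf 1_AP\mathbf 1_{A'}$, where the indicators act by multiplication, satisfies*
$$
p:=\langle1,G1\rangle=1-O(\eta),\qquad G1\ge\tfrac14\mathbf 1_A,\qquad G^*1\ge\tfrac14\mathbf 1_{A'},\qquad\|{\wedge^2}G\|\le\tfrac3{200}.
$$

*Proof.* Apply Grothendieck's theorem to obtain $\omega,\omega'$, and put $t=800\eta$. Remove a maximal disjoint family of sets $E$ with $\omega(E)>\pi(E)/t$. Each has positive $\pi$-measure, so the family is countable. Its union has $\pi$-measure at most $t$, and on the complement $A$ we have $\omega\le\pi/t$. Construct $A'$ from $\omega'$ in the same way. Then
$$
\|\mathbf 1_A(P-\Pi)\mathbf 1_{A'}\|\le4\eta/t=1/200,
$$
and this remains true if the sets shrink.

Now alternately delete from $A$ the states where $G1<1/4$, and from $A'$ those where $G^*1<1/4$. Update $G$ each time and pass to the limit. The limiting sets satisfy the two pointwise bounds almost everywhere.

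No deletion decreases $p-\pi(A)/4-\pi(A')/4$. This quantity starts at least at $1/2-2t$ and is always at most $p/2$. Hence $p\ge1-4t$ in the limit.

Finally, $G$ is within $1/200$ of a rank-one operator of norm at most one. Therefore $\|{\wedge^2}G\|\le2/200+1/200^2$. ∎

Call a hop *good* if it goes from $A$ to $A'$. Call a level-$h$ gap *good* if it contains at least
$$
m_h=\lceil C_1\ell^22^{(1+\kappa)h}\rceil
$$
good hops. Our parameters give $\sum_{h\le D+1}m_h/g_h=O(\delta\kappa)$. A bad gap either has fewer than $2m_h$ hops or has a majority of bad hops. Thus
$$
\mathbb P(\text{a level-}h\text{ gap is bad})\le2m_h/g_h+2(1-p)=O(\delta). \tag{C.5}
$$

Define the operator
$$
\Gamma_hf(x)=\mathbb E\big[f(\text{end of gap})\,\mathbf 1\{\text{gap is good}\}\mid\text{start of gap}=x\big].
$$
Put $\phi_h=\Gamma_h1$, $\psi_h=\Gamma_h^*1$ and $\gamma_h=\langle1,\Gamma_h1\rangle\ge1/2$. Both functions take values in $[0,1]$. The next lemma shows that $\Gamma_h$ has almost rank one. It is the reason for using geometric gap lengths.

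**Lemma C.9** (Good gaps). *With $\lambda_h=2g_h^2e^{-m_h}$,*
$$
\big|\langle f,\Gamma_hf'\rangle-\gamma_h^{-1}\langle f,\phi_h\rangle\langle\psi_h,f'\rangle\big|\le\lambda_h\|f\|\|f'\|.
$$

*Proof.* Let $z=1-1/g_h$, $B=P-G$ and $W=\sum_{i\ge0}z^iB^i$. Since $0\le B\le P$ as kernels, $\|W\|\le g_h$. Also,
$$
WG1\le\sum_iB^i(1-B1)\le1,
$$
and likewise $W^*G^*1\le1$. By Lemma C.8, the positive operator $M=\mathbf 1_{A'}W\mathbf 1_A$ has $M1\le4$ and $M^*1\le4$. Hence $\|M\|\le4$.

Splitting a gap at its first $m=m_h$ good hops gives
$$
\Gamma_h=z^m\,WG\,(MG)^{m-1}\,(1-z)\sum_{i\ge0}z^iP^i .
$$
It follows that $\|{\wedge^2}\Gamma_h\|\le g_h^2(16\cdot3/200)^m\le g_h^2e^{-m}$. Now apply (A.1) and divide by $\gamma_h$. ∎

Place a stationary block of height $h$ between two gaps of level $h+1$, called its *flanks*. Let $\mu_h$ be the law of its recorded states given that both flanks are good. For $h\ge1$, let $\beta_h$ be the probability, under the same conditioning, that at least one of its three level-$h$ gaps is bad.

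Summing (C.5) over levels would lose a factor $D$. The next lemma avoids this. A long run of bad hops is charged mainly to the scales near its own length.

**Lemma C.10** (Summable failures). *We have $\sum_{h=1}^D\beta_h=O(\delta\kappa)$.*

*Proof.* Let $\mathbb E^0$ denote expectation given that a good hop has just ended. Let $\rho_0,\rho_1,\dots$ count the bad hops between successive good hops. This sequence is stationary, and Kac's bound gives $\mathbb E^0\rho_0\le(1-p)/p=O(\eta)$.

Conditioned on a hop being good, its endpoints have densities at least $1/(4p)$ on $A$ and $A'$. Applying (A.1) to $G$ shows that their maximal correlation is at most $(3/200)(4/p)\le1/2$. The runs $\rho_0$ and $\rho_i$ are separated by $i$ good hops, each with this joint law. By the strong Markov property, their maximal correlation is at most $2^{-i}$.

Fix one of the three level-$h$ gaps, and let it start at time zero. Let $\Delta$ be the number of hops from the start of the left flank to time zero. It is independent of the chain and of this gap's length. By (C.1), $\mathbb E\Delta\le y_h:=10g_h/\kappa$.

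If the left flank is good, then the last good hop before the gap ends at some time $-a$ with $0\le a<\Delta$. Shift that time to zero. Then $\rho_0\ge a$, and at most $m_h+\sum_{i<m_h}\rho_i$ hops suffice to make the gap good. A geometric gap has fewer than $x$ hops with probability at most $x/g_h$. Writing $r_i=\min(\rho_i,y_h)$, we obtain
$$
\begin{aligned}
\mathbb P(\text{gap bad, left flank good})
&\le\sum_{a\ge0}\mathbb P(\Delta>a)\,\mathbb E^0\Big[\mathbf 1\{\rho_0\ge a\}\min\Big(1,\frac{m_h+\sum_{i<m_h}\rho_i}{g_h}\Big)\Big]\\
&\le\frac1{g_h}\,\mathbb E^0\Big[(1+r_0)\Big(m_h+\sum_{i<m_h}r_i\Big)\Big]\\
&\le\frac{4m_h+2\,\mathbb E^0r_0^2}{g_h}.
\end{aligned}
$$
The last line uses $\mathbb E^0r_i\le1$ and the correlation bound.

Both flanks are good with probability at least $1/2$, so $\beta_h$ is at most six times this bound. The numbers $y_h$ at least double at each level. Thus, for every $\rho\ge0$,
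$$
\sum_h\frac{\min(\rho,y_h)^2}{g_h}=\frac{10}\kappa\sum_h\min\Big(\frac{\rho^2}{y_h},\,y_h\Big)\le\frac{40\rho}\kappa .
$$
We conclude that $\sum_h\beta_h=O(\delta\kappa+\eta/\kappa)=O(\delta\kappa)$. ∎

*Proof of Lemma C.2.* By (C.5), $\mu_0$ is within $O(\delta)$ of $\pi$, and $\mu_D$ is within $O(\delta)$ of the law of the recorded array. Write
$$
\mu_h=(1-\beta_h)\mu_h^++\beta_h\nu_h ,
$$
where $\mu_h^+$ also conditions on the three level-$h$ gaps being good. By Lemma C.10, these $\mu_0,\beta_h,\nu_h$ define a mildly contaminated law. It remains to replace $\mu_h^+$ by $\mu_{h-1}\otimes\mu_{h-1}$ at every node.

Let $F$ be as in Lemma C.7. Let $\mathcal J(F)$ be the expectation of $F$ times the indicator that the three gaps and both flanks are good. Then $\mu_h^+(F)=\mathcal J(F)/\mathcal J(1)$, and $\mathcal J(1)\ge1/2$.

Let $V$ be the initial state of the left child block and $V'$ the final state of the right child block. The Markov property gives
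$$
\mathcal J(F)=\mathbb E\big[(\Gamma_h^*\psi_{h+1})(V)\;F\;\mathbf 1\{\text{middle gap good}\}\;(\Gamma_h\phi_{h+1})(V')\big].
$$
By Lemma C.9, the outer factors are within $\lambda_h$ in $L^2(\pi)$ of $c'\psi_h$ and $c''\phi_h$, for constants $c',c''\in[0,1]$. Substituting these changes $\mathcal J(F)$ by at most $2\lambda_h$.

Next, replace the kernel $\Gamma_h$ of the middle gap by $\gamma_h^{-1}\phi_h(x)\psi_h(y)\pi(dy)$. The two children become independent, each weighted by $\psi_h$ at its start and $\phi_h$ at its end. The resulting measure is a constant multiple of $\mu_{h-1}\otimes\mu_{h-1}$.

The signed measure $\mathcal E$ describing this last change has total mass at most $1+1/\gamma_h\le3$. It satisfies (C.2) with $\lambda=\lambda_h$, where $\varsigma$ is the unconditioned law of a child's recorded states. To see this, condition on the endpoints of the middle gap and apply Lemma C.9 and Jensen's inequality.

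Lemma C.7 now applies to both $F$ and the constant function $1$. After normalization, we get
$$
\big|\mu_h^+(F)-(\mu_{h-1}\otimes\mu_{h-1})(F)\big|\le4\Big(2\lambda_h+12e^{-\ell}+\lambda_he^{C_0\ell^22^{(1+\kappa)h}}\Big).
$$
Since $\log g_h=O(\log C_1+\ell+h)$, a sufficiently large absolute constant $C_1$ makes the right side $O(e^{-\ell})$.

Make these replacements from the root downward, stopping at nodes drawn from $\nu_h$. Given the earlier mixture choices, the node being processed is independent of all entries outside it. We may therefore condition on those entries and apply the bound. There are at most $n-1$ replacements, so their total effect is $O(ne^{-\ell})=O(\delta)$. ∎

## D Further details and proofs for Section 4

Both parts of Theorem 4.1 follow by choosing $\kappa$ in Theorem 3.1.

*Proof of Theorem 4.1.* For (a), fix $\kappa\in(0,1/2]$ and choose $\tau$ with $r_{\mathcal F}(\tau)\le c\varepsilon\kappa^2$. Theorem 3.1 gives
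$$
\liminf_{T\to\infty}\frac{\log k_{\mathcal F}(T,\varepsilon)}{\log T}\ge\frac2{1+\kappa}.
$$
Now let $\kappa$ tend to zero.

For (b), take $\kappa=1/\log_2(4k)$. Then $k^{\kappa/2}\le\sqrt2$, and $\tau=O(\log^{2/b}(2k))$ satisfies the assumption. ∎

*Proof of Proposition 4.2.* For each distribution $\pi$ on a finite set, consider the chain that resamples from $\pi$ with probability $1/L$ and otherwise stays put. For $f:\mathcal X\to[0,1]$, the lag-$t$ covariance is at most $(1-1/L)^t/4$. Hence $r_{\mathcal F}(N)\le\sqrt{L/N}$.

By Markov's inequality, a trajectory can be simulated from $O(1+T/L)$ independent samples, except with probability $\varepsilon_0/2$. The lower bound for independent data gives the claim with $\varepsilon_1=\varepsilon_0/2$. ∎

## E Further details and proofs for Section 5

We construct the chain, verify the averaging assumption, and then give the analyst.

*Proof of Proposition 5.1.* Take a regular graph of absolute constant degree $d_0$ whose nontrivial normalized eigenvalues lie in $[-1/2,1/2]$. Choose its vertex set so that $100d_0^{T+1}\le|\mathcal V|\le e^{O(T)}$. Such graphs exist; see Hoory et al. (2006).

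Put $L=\lfloor\eta T\rfloor$. A state is a vertex together with a counter in $\{0,\dots,L\}$. If the counter is positive, it decreases by one and the vertex stays fixed. If it is zero, the vertex moves to a random neighbor, and the counter is set to $L$ with probability $1/T$.

In stationarity, the vertex is uniform and the counter is positive with probability at most $\eta$. For $f$ with values in $[0,1]$, let $m$ be the uniform mean of $f(\cdot,0)$. Then $|m-\pi(f)|\le\eta$. In an average of $f-m$ over $N$ steps, the steps with positive counter contribute at most $\eta$ in expected absolute value. Given the counters, the remaining steps form a stationary expander walk, so they contribute at most $N^{-1/2}$. The chain is therefore $(\lceil\eta^{-2}\rceil,3\eta)$-averaging.

If $\sigma>1$, a constant query already has expected error above $1/5$. Suppose that $\sigma\le1$. The analyst asks $k'$ independent uniformly random functions $b_j:\mathcal V\to\{0,1\}$ and gives each vertex the score
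$$
\frac1{k'}\sum_{j=1}^{k'}\big(a_j-\tfrac12\big)\big(b_j(v)-\tfrac12\big).
$$
Given the trajectory, the summands are independent and sub-Gaussian with an absolute parameter. Their mean is one quarter of the empirical frequency of $v$. For some $k'=O(T/\eta^2)$, a union bound puts every score within $\eta/20$ of its mean with probability at least $0.99$.

A complete pause occurs within the trajectory with probability at least
$$
\tfrac34\big(1-(1-1/T)^{\lfloor T/2\rfloor}\big)\ge0.24 .
$$
Its vertex has empirical frequency at least $\eta/2$. When both events occur, the highest-scoring vertex lies on the trajectory.

The final query is the indicator of the ball of radius $T$ around that vertex. Its sample mean is $1$ and its stationary mean is at most $0.01$. The expected error is therefore at least $0.24\cdot0.99^2>1/5$. ∎
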